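# THE PRICE OF COMMITMENT IN NORMAL AND BINOMIAL BANDIT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $K\ge 2$ experiments be given, whose outcomes are independent random variables (r.v.'s) with unknown means $\mu_1,\dots,\mu_K$. In each of $n$ steps one experiment is performed. A strategy $S$ selects it from the earlier choices and outcomes, possibly with the help of random numbers. Let $N_i$ be the number of steps given to experiment $i$, and put $\Delta_i=\max_j\mu_j-\mu_i$. The loss, or regret, is

$$L(S,\mu)=\sum_i\Delta_i\,E_\mu N_i .$$

We call a strategy *committing* if at a stopping time $\tau\le n$ it names one experiment $D$ and uses $D$ in all remaining steps. For $K=2$ we call it *paired* if, in addition, it makes the first $\tau$ steps in pairs, one step with each experiment. (The last pair may be cut off by the end of the $n$ steps.)

Vogel [13] proposed paired strategies because they release the equipment of the rejected experiment and put an end to switching. He did not expect them to be especially good. Anscombe [2] studied the same restriction for medical trials.

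The cost of the restriction has since been studied as $n\to\infty$. For two normal experiments with a fixed unknown difference, Garivier, Kaufmann and Lattimore [4] show that it doubles the Lai–Robbins loss [8]. Jin, Xu, Xiao and Gu [6] remove this factor by adding stages. Zhang and Ying [14] attain the Lai–Robbins loss while committing after $O(\log^2 n)$ steps, and Qin and Russo [11] find the asymptotic trade-off between the loss and the duration of the trial. An earlier relative of the factor 2 is due to Robbins and Siegmund [12]: in their sequential test, adaptive allocation can at best halve, approximately, the number of inferior observations.

We show that the cost can be bounded for *every* strategy, for every finite $n$, and at all parameter values simultaneously. Let the outcomes be normal with variance 1. Write $\bar L(S,\mu)$ for the loss of $S$ averaged over a standard normal shift common to all the means. This is $L(S,\mu)$ itself when $S$ is invariant under common shifts.

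(a) If $K=2$, then for every $S$ there is a paired strategy $S'$ with

$$L(S',\mu)\le 2\,\bar L(S,\mu)+|\mu_1-\mu_2|\quad\text{for all }\mu .$$

(b) For every $K$, every $S$ and every $1<\lambda\le2$ there is a committing strategy $S'$ with

$$L(S',\mu)\le\lambda\,\bar L(S,\mu)+2\sum_i\Delta_i,\qquad E_\mu\tau\le\frac{\lambda^2}{\lambda-1}\,\frac{\bar L(S,\mu)}{\Delta}+2K .$$

In the second inequality the best experiment is assumed unique, and $\Delta$ is the smallest positive $\Delta_i$.

(c) The constant $2$ and the whole curve $\lambda^2/(\lambda-1)$ are best possible, and the average over shifts cannot be omitted. For $K\ge3$ the analogue of (a), with equal sampling of the surviving experiments, fails by a factor of order at least $\log n$.

(d) For binomial outcomes with probabilities bounded away from 0 and 1, the same constants hold up to any $\varepsilon>0$. Here the comparison is with the worst small common shift on the arcsine scale, and each experiment is allowed $O(\log n)$ additional steps.

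Thus, apart from the additive terms, every shift-invariant bound on the loss carries over to committing strategies. It does not matter for which prior, or for which structure of the means, $S$ was designed. The strategies $S'$ are randomized, and their stopping rules are more general than Vogel's constant barriers.

The idea is to run an exact imitation of $S$. Under a random common shift, further steps with the leading experiment tell $S$ little except the value of the shift. Their outcomes can therefore be manufactured instead of observed.

Section 2 contains three lemmas. In Section 3 we construct the imitation and prove (b), and Section 4 deduces (a). Section 5 treats (c) by letting $n\to\infty$. The outcomes are normal with variance 1 in Sections 2–5. Section 6 deals with binomial and bounded outcomes.

**2. Some remarks about normal observations.** For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. The unit vectors are $e_1,\dots,e_K$. We say that a random vector *carries information* $M$ if its distribution is $N(M\mu,M)$, where $M\ge0$ is a known matrix. Information adds when independent vectors are added. If $X$ is an outcome of experiment $i$, then $Xe_i$ carries information $e_ie_i^T$.

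The first lemma is a form of the known comparison of linear normal experiments [5]. Such splittings are also used in [10].

LEMMA 1: *Let $Z$ carry information $M$, and let $ww^T\le M$. From $Z$ and an independent standard normal r.v. $\zeta$ one can compute, without knowing $\mu$, a r.v. $X\sim N(w^T\mu,1)$ and a vector $Z^*$ which is independent of $X$ and carries information $M-ww^T$.*

PROOF: The vector $w$ is orthogonal to the kernel of $M$, so $w=Mg$ for some $g$. The number $\rho=g^TMg=g^Tw$ satisfies $\rho^2\le\rho$. Put

$$X=g^TZ+(1-\rho)^{1/2}\zeta,\qquad Z^*=Z-wX .$$

Then $EX=w^T\mu$, $\operatorname{Var}X=1$ and $\operatorname{Cov}(Z,X)=w$. Hence $Z^*$ is uncorrelated with $X$, and has mean $(M-ww^T)\mu$ and covariance $M-ww^T$. The variables are jointly normal, and the lemma follows.

Fix $h>0$. In the *shifted model* a r.v. $c\sim N(0,1/h)$ is drawn once and is not observed. Given $c$, experiment $i$ has mean $\mu_i+c$. For a vector $t$ of nonnegative integers put $|t|=\sum t_i$ and

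$$J(t)=\operatorname{diag}(t)-\frac{tt^T}{h+|t|}.$$

Minimizing a quadratic shows that

$$x^TJ(t)x=\min_{y}\Big\{hy^2+\sum_i t_i(x_i+y)^2\Big\}.\tag{2.1}$$

LEMMA 2: *In the shifted model, suppose that the counts so far are $t$, that the sum of all outcomes so far is $\Sigma$, and that experiment $i$ is chosen next. Put $v=h+|t|$ and*

$$w=\Big(\frac v{v+1}\Big)^{1/2}\Big(e_i-\frac tv\Big).$$

*Then $J(t+e_i)=J(t)+ww^T$. Given the past choices, outcomes and random numbers, the next outcome is distributed as*

$$\frac\Sigma v+\Big(\frac{v+1}v\Big)^{1/2}X,\qquad X\sim N(w^T\mu,1).\tag{2.2}$$

PROOF: The matrix identity follows by expanding both sides. The choices are functions of earlier outcomes and of independent random numbers, so they contribute nothing to the likelihood of $c$. The conditional distribution of $c$ is therefore $N((\Sigma-t^T\mu)/v,\,1/v)$. The next outcome is then normal with mean $\mu_i+(\Sigma-t^T\mu)/v$ and variance $1+1/v$. This is (2.2).

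Now let $1<\lambda\le2$ and $\lambda^*=\lambda/(\lambda-1)$. Then $\lambda^*\ge\lambda$ and $\lambda+\lambda^*=\lambda^2/(\lambda-1)$. We define

$$k_i(t)=\Big\lceil h+\min\big(\lambda t_i,\ \lambda^*(|t|-t_i)\big)\Big\rceil .\tag{2.3}$$

Each $k_i$ is nondecreasing in every coordinate of $t$.

LEMMA 3: *Let $t_\ell$ be a largest coordinate of $t$. Then*

$$J(t)\le\operatorname{diag}k(t),\tag{2.4}$$

$$k_i(t)\le\lceil\lambda t_i+h\rceil\ \text{ for all } i,\qquad k_i(t)\ge\lambda t_i\ \text{ for } i\ne\ell,\tag{2.5}$$

$$|k(t)|\le(\lambda+\lambda^*)(|t|-t_\ell)+K(h+1).\tag{2.6}$$

PROOF: For $i\ne\ell$ we have $\lambda^*(|t|-t_i)\ge\lambda^*t_\ell\ge\lambda t_i$. This gives (2.5). For (2.6), bound the minimum in (2.3) by its second term when $i=\ell$, and by its first term otherwise.

If $k_\ell\ge\lambda t_\ell$, then (2.4) follows on putting $y=0$ in (2.1). If not, then $k_\ell\ge h+\lambda^*(|t|-t_\ell)$, and we put $y=-x_\ell$. Since $(a-b)^2\le\lambda a^2+\lambda^*b^2$, we get

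$$x^TJ(t)x\le hx_\ell^2+\sum_{i\ne\ell}t_i(\lambda x_i^2+\lambda^*x_\ell^2)\le\sum_ik_ix_i^2 .$$

This proves the lemma.

**3. The transformation of a strategy.** By a *procedure* we mean a rule which chooses experiments as a strategy does, but which may stop by itself after a bounded number of steps. In the next lemma, real outcomes with distributions $N(\mu_i,1)$ are available on request, in any number.

LEMMA 4: *Any procedure can be supplied with artificial outcomes, computed from real outcomes and random numbers without knowledge of $\mu$, so that the following hold.*

(i) *Its choices, outcomes and random numbers have the same joint distribution as in the shifted model.*

(ii) *When its counts are $t\ne0$, exactly $k_i(t)$ real outcomes of experiment $i$ have been requested. This is true whatever the values of the real outcomes.*

PROOF: We keep a vector $Z$ in reserve and maintain the following assertion. Suppose that the artificial counts are $t$ and the real counts are $k$. Then, conditionally on the artificial history and on the random numbers of the procedure, $Z$ carries information $\operatorname{diag}(k)-J(t)$. At the start $t=k=0$ and $Z=0$.

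Suppose that the procedure chooses experiment $i$. We raise the real counts to $k(t+e_i)$, which is possible because $k(\cdot)$ is monotone. Each new real outcome is added to the corresponding coordinate of $Z$. The numbers requested are functions of what we have conditioned on, and the new outcomes are independent of the past. So $Z$ now carries conditional information

$$M=\operatorname{diag}k(t+e_i)-J(t).$$

By (2.4) and Lemma 2,

$$M\ge J(t+e_i)-J(t)=ww^T .$$

We apply Lemma 1 with a new $\zeta$, give the procedure the outcome (2.2), and replace $Z$ by $Z^*$. By Lemma 2 this outcome has the correct conditional distribution. Since $Z^*$ is conditionally independent of $X$, it still carries information

$$M-ww^T=\operatorname{diag}k(t+e_i)-J(t+e_i)$$

when we condition on the new outcome as well. The assertion is thus maintained. Statement (i) follows by induction, and (ii) holds by construction.

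We write $\bar L_h(S,\mu)$ for the expectation of $L(S,(\mu_1+c,\dots,\mu_K+c))$ with $c\sim N(0,1/h)$. The case $h=1$ is the $\bar L$ of the introduction.

THEOREM 1: *Let $S$ be any strategy for $K$ normal experiments with variance 1, and let $1<\lambda\le2$ and $h>0$. There is a committing strategy $S'$ with the following property. For every $\mu$, its counts $N'$ and its time $\tau$ can be defined jointly with a vector $N$, distributed as the counts of $S$ in the shifted model, so that*

$$N_i'\le\lceil\lambda N_i+h\rceil\quad(1\le i\le K),\qquad \tau\le\frac{\lambda^2}{\lambda-1}\big(n-\max_iN_i\big)+K(h+1).\tag{3.1}$$

*Consequently*

$$L(S',\mu)\le\lambda\bar L_h(S,\mu)+(h+1)\sum_i\Delta_i,\tag{3.2}$$

*and, if the best experiment is unique,*

$$E_\mu\tau\le\frac{\lambda^2}{\lambda-1}\,\frac{\bar L_h(S,\mu)}\Delta+K(h+1).\tag{3.3}$$

PROOF: The strategy $S'$ imitates $S$ by Lemma 4, performing a real experiment whenever one is requested. If the imitation reaches its end before the $n$ real steps are exhausted, $S'$ commits to an experiment $\ell$ which the imitation has used most often. Otherwise $\tau=n$.

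For the analysis we let the imitation run to its end in either case, using further independent outcomes if necessary. Let $N$ be its final counts, and put $k=k(N)$. Then $\tau=\min(n,|k|)$, and (2.6) gives the bound on $\tau$.

If $|k|\ge n$, then $N_i'\le k_i$ for every $i$. If $|k|<n$, then $N_i'=k_i$ for $i\neq\ell$, and by (2.5)

$$N_\ell'=n-\sum_{i\ne\ell}k_i\le n-\sum_{i\ne\ell}N_i=N_\ell .$$

In both cases (3.1) follows from (2.5).

A common shift does not change the $\Delta_i$, so (3.2) follows on taking expectations. For (3.3) use $n-\max_iN_i\le\Delta^{-1}\sum_i\Delta_iN_i$. This proves the theorem.

Since (3.1) holds with probability 1, it transfers bounds on the tails of the counts as well as on their means.

As an example, let $U_n$ be the upper confidence bound strategy of [9, Chapter 8]. It is invariant under common shifts, and by [9, Theorem 8.1]

$$\limsup_{n\to\infty}\frac{L(U_n,\mu)}{\log n}\le\sum_{\Delta_i>0}\frac2{\Delta_i}.\tag{3.4}$$

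Take $\lambda=1+1/\omega_n$, where $\omega_n\ge1$ tends to infinity as slowly as we please. We obtain committing strategies which satisfy (3.4), and for which $E_\mu\tau=O(\omega_n\log n)$ whenever the best experiment is unique.

**4. A comparison theorem for paired strategies.** Let $K=2$ and $\delta=\mu_1-\mu_2$.

THEOREM 2: *Let $S$ be any strategy for two normal experiments with variance 1. Let $c$ be a normal r.v. with any mean and with variance $\sigma^2>0$. There is a paired strategy $S'$, which uses only the differences within pairs, such that for every $\mu$*

$$L(S',\mu)\le2\,E\,L\big(S,(c+\tfrac12\delta,\ c-\tfrac12\delta)\big)+\lceil\sigma^{-2}\rceil\,|\delta| .\tag{4.1}$$

PROOF: Take $\lambda=\lambda^*=2$ and $h=\sigma^{-2}$. Then (2.3) becomes

$$k_1(t)=k_2(t)=2\min(t_1,t_2)+\lceil h\rceil .$$

The requests for the two experiments always come in equal numbers, so they can be served in pairs. Thus the strategy of Theorem 1 is paired, and $N_i'\le2N_i+\lceil h\rceil$.

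Before passing a real pair $(X,Y)$ to the imitation, replace it by

$$\big(V+\tfrac12(X-Y),\ V-\tfrac12(X-Y)\big),$$

where $V\sim N(Ec,\frac12)$ is drawn afresh. These two variables are independent and normal, with variance 1 and means $Ec\pm\frac12\delta$. Now (4.1) follows from (3.1).

Result (a) is the case $\lambda=2$, $h=1$ of the first paragraph of this proof. We note two consequences of (4.1).

First, suppose that $L(S,\mu)\le f(\mu_1-\mu_2)$ for all $\mu$, where $f$ is any function. Then some paired strategy has loss at most $2f(\delta)+|\delta|$ for all $\mu$.

Second, consider a prior under which $\delta$ has any distribution with $E|\delta|<\infty$, and $\frac12(\mu_1+\mu_2)$ is an independent normal r.v. with variance $\sigma^2$. Integrate (4.1) over $\delta$. The best paired strategy, which is found by optimal stopping of a single random walk, then has Bayes loss at most twice the unrestricted minimum plus $\lceil\sigma^{-2}\rceil E|\delta|$.

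**5. The loss-function as $n\to\infty$.** We first show that the constants cannot be improved. The argument is the usual change of measure, and the assertion about paired strategies is due to [4].

THEOREM 3: *Let $K\ge2$. Suppose that committing strategies $S_n'$ and positive constants $\lambda$, $C$ satisfy*

$$L(S_n',\mu)\le\lambda L(U_n,\mu)+o(\log n),\qquad E_\mu\tau\le C\,L(U_n,\mu)/\Delta+o(\log n)\tag{5.1}$$

*for every fixed $\mu$ with a unique best experiment. Then $\lambda>1$ and $C\ge4$. If $\lambda\le2$, then $C\ge\lambda^2/(\lambda-1)$.*

*If $K=2$ and the $S_n'$ are paired, the first inequality of (5.1) alone implies $\lambda\ge2$.*

PROOF: Let $N_i(\tau)$ be the counts at time $\tau$, and let $A=\{\tau\le n/2,\ D=1\}$. For any $\mu$ and $\nu$, the information inequality for stopping times [7, Lemma 1] gives

$$\tfrac12\sum_iE_\mu N_i(\tau)\,(\mu_i-\nu_i)^2\ \ge\ P_\mu(A)\log\frac1{P_\nu(A)}-\log2 .\tag{5.2}$$

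Take $\mu=(1,0,1-M,\dots,1-M)$ with $M\ge2$, and take $\nu=(z,z+\eta,1-M,\dots,1-M)$ with $0\le z\le1$ and $\eta>0$. By (5.1), (3.4) and Markov's inequality, $P_\mu(A)\to1$ and $P_\nu(A)=O(n^{-1}\log n)$.

Pass to a subsequence along which $E_\mu N_1(\tau)/(2\log n)\to x$ and $E_\mu N_2(\tau)/(2\log n)\to y$. Letting $\eta\to0$ afterwards, we get from (5.2)

$$x(1-z)^2+yz^2\ge1\qquad(0\le z\le1).$$

The choice $z=x/(x+y)$ gives $xy\ge x+y$. Hence $y>1$ and $x+y\ge y^2/(y-1)$.

On the other hand, put $a=1+(K-2)/M$. Then (5.1) and (3.4) give $y\le\lambda a$ and $x+y\le Ca$. Letting $M\to\infty$, we obtain a number $y\in(1,\lambda]$ with $y^2/(y-1)\le C$. This function of $y$ decreases on $(1,2]$, and its minimum on $(1,\infty)$ is 4. The first assertions follow.

For paired strategies $\tau\le2N_2'+1$, so $E_\mu\tau=O(\log n)$ automatically. Moreover $x=y$. Thus $2\le y\le\lambda$, and the theorem is proved.

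The average over shifts cannot be omitted either. Consider the strategy which keeps an experiment as long as the sum of its outcomes since the last change is positive. At $(1,-1)$ and at $(-1,1)$ its loss is bounded in $n$. Indeed, a visit to the worse experiment has finite mean length, and a visit to the better one is endless with positive probability. By (5.2), no committing strategies have both bounded loss and bounded $E\tau$ at these two points. In particular no paired strategies have bounded loss at both.

For $K\ge3$, the natural counterpart of a paired strategy is an *elimination strategy*. It proceeds in rounds and performs each surviving experiment once per round. After a round it may discard experiments for good, provided that one remains. The next theorem shows that the unequal sampling permitted in Theorem 1 is necessary.

THEOREM 4: *Let $K\ge3$. There are a constant $\gamma>0$ and strategies $S_n$, invariant under common shifts and symmetric in the experiments, such that for all large $n$ no elimination strategy $S'$ satisfies*

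$$L(S',\mu)\le\gamma\log n\,\Big(L(S_n,\mu)+\sum_i\Delta_i\Big)\quad\text{for all }\mu .\tag{5.3}$$

PROOF: A *trial* chooses two experiments at random and performs them in pairs. It ends when the sum of the first $r$ differences first exceeds $r/2$ in absolute value. The strategy $S_n$ makes successive trials. If $\lceil n^{1/2}\rceil$ trials have ended, it relabels the experiments at random and uses the upper confidence bound strategy for the remaining steps.

If the two means in a trial differ by at least 1, the trial lasts more than $r$ pairs with probability at most $e^{-r/16}$. If they are equal, it is endless with positive probability, by the strong law of large numbers.

Let $\mu=(0,0,-1,\dots,-(K-2))$. Each trial has bounded expected loss, and with a fixed positive probability it is an endless trial on the two best experiments. Hence $L(S_n,\mu)=O(1)$.

Let $\nu$ be an arrangement of $0,-1,\dots,-(K-1)$ with $\nu_3=0$. Each trial again has bounded expected loss, so (3.4) gives $L(S_n,\nu)=O(n^{1/2})$.

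Suppose that (5.3) holds with $\gamma\le1$. Then $L(S',\nu)\le n^{2/3}$ for large $n$. Put $r=\lfloor b\log n\rfloor$, where $b=1/(6\|\mu-\nu\|^2)$. Let $A$ be the event that experiment 3 is discarded after one of the first $r$ rounds. On $A$ at least $n-r$ steps are inferior under $\nu$, so $P_\nu(A)\le2n^{-1/3}$.

The event $A$ depends only on random numbers and on the first $r$ outcomes of each experiment. The Cauchy–Schwarz inequality, applied to the likelihood ratio of these outcomes, gives

$$P_\mu(A)\le P_\nu(A)^{1/2}\exp\big(\tfrac12r\|\mu-\nu\|^2\big)\le2^{1/2}n^{-1/12}.$$

Therefore $L(S',\mu)\ge r/2$ for large $n$. This contradicts (5.3) at $\mu$ if $\gamma$ is small enough.

**6. Generalization to binomial random variables.** Now let experiment $i$ have outcome 1 with probability $p_i$, and outcome 0 otherwise. Put $\psi(\theta)=\sin^2(\theta/2)$ and write $p_i=\psi(\theta_i)$ with $0<\theta_i<\pi$. Let $p^c$ be the vector with coordinates $\psi(\theta_i+c)$.

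THEOREM 5: *Let $K\ge2$, $1<\lambda\le2$, $0<\beta<\frac12$ and $\varepsilon>0$. There is a constant $C$, depending only on these numbers, with the following property. For every $n\ge2$ and every strategy $S$ with counts $N$, there is a committing strategy $S'$ such that for all $p\in[\beta,1-\beta]^K$*

$$L(S',p)\le(\lambda+\varepsilon)\sup_{|c|\le\varepsilon}L(S,p^c)+C\log n\sum_i\Delta_i,$$

$$E_p\tau\le\Big(\frac{\lambda^2}{\lambda-1}+\varepsilon\Big)\sup_{|c|\le\varepsilon}E_{p^c}\big(n-\max_iN_i\big)+C\log n .$$

*If $K=2$ and $\lambda=2$, then $S'$ can be taken to be paired.*

We shall pass from binomial to normal outcomes and back. Smoothing a count and stabilizing its variance is a familiar device; see [3]. The usual bounds in total variation are too weak here, because an error probability is multiplied by $n$. We use a one-sided bound instead.

Say that a distribution $P$ is *$(\eta,\kappa)$-dominated* by $Q$ if $P$ is the sum of a measure not exceeding $e^\eta Q$ and a measure of mass at most $\kappa$. This relation is preserved when the same randomized operation is applied to both distributions. For independent products the $\eta$'s add, and so do the $\kappa$'s. If $0\le F\le F_{\max}$, the relation implies

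$$E_PF\le e^\eta E_QF+\kappa F_{\max}.\tag{6.1}$$

LEMMA 5: *Let $I\subset(0,\pi)$ be a compact interval. There are positive constants $A$, $a$, $\bar d$ with the following property. For every integer $m$ and every $d$ with $m^{-1/2}\le d\le\bar d$ there are integers $m^-$, $m^+$ with*

$$(1-Ad)m\le m^-\le m\le m^+\le(1+Ad)m,$$

*and two randomized operations, not depending on $\theta\in I$, which convert*

(i) *$m$ binomial outcomes with mean $\psi(\theta)$ into $m^-$ variables dominated by a sample from $N(\theta,1)$;*

(ii) *$m^+$ outcomes from $N(\theta,1)$ into $m$ zero-one variables dominated by a binomial sample with mean $\psi(\theta)$.*

*In both cases $\eta=Ad$ and $\kappa=2\exp(-amd^2)$.*

PROOF: Let $b(s)$ be the probability of $s$ successes in $m$ binomial outcomes. Add an independent uniform r.v. on $(-\frac12,\frac12)$ to the number of successes, and divide by $m$. Call the result $\psi(Y)$, with $0<Y<\pi$. If the result lies outside $(0,1)$, put $Y=0$. On $(0,\pi)$ the density of $Y$ is

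$$f(y)=m\,\psi'(y)\,b(s(y)),$$

where $s(y)$ is the integer nearest to $m\psi(y)$.

Let $|y-\theta|\le d$ and $\hat p=s(y)/m=\psi(y)+O(1/m)$. If $\bar d$ is small, all the following estimates are uniform in $\theta\in I$. With $\mathrm{kl}$ the Kullback–Leibler divergence of two zero-one distributions, Stirling's formula gives

$$\log b(s(y))=-\tfrac12\log\big(2\pi m\hat p(1-\hat p)\big)-m\,\mathrm{kl}(\hat p,\psi(\theta))+O(1/m).$$

We have $\psi'^2=\psi(1-\psi)$. Replacing $\hat p$ by $\psi(y)$ changes $m\,\mathrm{kl}(\hat p,\psi(\theta))$ by $O(d)$, since the derivative of $\mathrm{kl}$ in its first argument is $O(d)$ there. Also

$$\mathrm{kl}(\psi(y),\psi(\theta))=\tfrac12(y-\theta)^2+O(|y-\theta|^3).$$

Let $g_m$ be the density of $N(\theta,1/m)$. We conclude that, for a constant $A_0$,

$$|\log f(y)-\log g_m(y)|\le A_0d\,\big(1+m(y-\theta)^2\big).$$

Put $m^-=\lfloor(1-2A_0d)m\rfloor$ and $m^+=\lceil(1+2A_0d)m\rceil$. Then, for a suitable $A$,

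$$f(y)\le e^{Ad}g_{m^-}(y),\qquad g_{m^+}(y)\le e^{Ad}f(y)\qquad(|y-\theta|\le d).\tag{6.2}$$

The event $|Y-\theta|>d$ has probability at most $2\exp(-amd^2)$, by Hoeffding's inequality. The same bound holds for a r.v. with density $g_{m^+}$.

For (i), draw $m^-$ variables from the conditional distribution of a normal sample given that its mean is $Y$. This distribution does not involve $\theta$. For (ii), take the mean $\bar Y$ of the normal outcomes, and place $s(\bar Y)$ ones at random among $m$ positions. The two inequalities (6.2) give the two assertions.

PROOF OF THEOREM 5: We proceed in four steps. Fix a compact interval $I\subset(0,\pi)$ whose interior contains all $\theta\in(0,\pi)$ with $\beta\le\psi(\theta)\le1-\beta$. Let $0<\gamma\le\min(\varepsilon,\frac12)$ be so small that $\theta_i+c\in I$ whenever $|c|\le\gamma$.

(i) *Conversion in blocks.* Put $m_0=\lceil B_2\log n\rceil$ and $m_j=\lceil m_0(1+\gamma)^j\rceil$. Define $d_j$ by

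$$m_jd_j^2=B_1(1+\gamma)^{j/2}\log n .$$

Choose $B_1\ge1/\log2$ so large that $2K\sum_j\exp(-am_jd_j^2)\le1/n$ for all $n\ge2$. We have $d_j\le(B_1/B_2)^{1/2}(1+\gamma)^{-j/4}$. So we can next choose $B_2$ such that $d_j\le\bar d$ for all $j$ and $KA\sum_jd_j\le\gamma$.

Apply Lemma 5 to successive blocks, with $(m,d)=(m_j,d_j)$, separately for each experiment. This converts binomial sequences into nearly normal ones, and normal sequences into nearly binomial ones. In either direction the $K$ output sequences together are $(\gamma,1/n)$-dominated by exact ones.

Let $u_1(t)$ and $u_2(t)$ be the numbers of inputs needed for the first $t$ outputs in the two directions. These functions are nondecreasing. Since $m_j\le m_0+1+\gamma\sum_{r<j}m_r$, each of them satisfies

$$t\le u(t)\le(1+4\gamma)t+3m_0 .\tag{6.3}$$

(ii) *The strategy.* Let $S^*$ be the procedure for normal experiments which converts its outcomes to zero-one variables and runs $S$ on them. If $S$ ends with counts $N$, then $S^*$ ends with counts $T_i=u_2(N_i)$.

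Imitate $S^*$ by Lemma 4, with $h=4\gamma^{-2}\log n$, and serve its requests by converting real binomial outcomes. The total real requests are $k_i'=u_1(k_i(T))$. As in Theorem 1, the strategy $S'$ performs the requested experiments. If steps remain, it commits to an index $\ell$ which maximizes $N_i$. This index also maximizes $T_i$. When $K=2$ and $\lambda=2$ the requests come in equal numbers, so $S'$ is paired.

(iii) *The counts.* By (2.5) and (6.3), $k_i'\ge N_i$ for $i\ne\ell$. The argument of Theorem 1 therefore gives $N_i'\le\max(k_i',N_i)$ and $\tau\le|k'|$. Using (2.5), (2.6) and (6.3), we obtain, for a constant $C_1$,

$$N_i'\le\lambda(1+4\gamma)^2N_i+C_1\log n,\qquad\tau\le(\lambda+\lambda^*)(1+4\gamma)^2(n-N_\ell)+C_1\log n .\tag{6.4}$$

(iv) *The distribution of $N$.* Let $F$ be a function of $N$ with $0\le F\le nF_0$. First apply (6.1) to replace the converted real outcomes by exact normal outcomes with means $\theta_i$. By Lemma 4, $S^*$ then behaves as in the shifted model. In that model $P(|c|>\gamma)\le2n^{-2}\le1/n$. Given a value of $c$ with $|c|\le\gamma$, apply (6.1) again, to replace the inputs of $S$ by exact binomial outcomes with means $p^c$. Altogether

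$$E\,F(N)\le e^{2\gamma}\sup_{|c|\le\gamma}E_{p^c}F(N)+5F_0 .$$

We use this with $F=n-\max_iN_i$ and $F_0=1$, and with $F=\sum_i\Delta_i(p)N_i$ and $F_0=\sum_i\Delta_i(p)$. The function $\log\psi'$ is Lipschitz on $I$. Hence $\Delta_i(p)\le(1+C_2\gamma)\Delta_i(p^c)$ for $|c|\le\gamma$, where $C_2$ depends only on $I$. The theorem now follows from (6.4) by taking $\gamma$ small enough.

For two experiments there is also a cruder bound, which needs neither the restriction on the means nor an additive term. It feeds differences to two copies of a given strategy, in the spirit of the reductions in [1].

THEOREM 6: *For every strategy $S$ for two binomial experiments there is a paired strategy $S'$ with the following property. For any two experiments with outcomes in $[0,1]$, whose means have difference $\delta=\mu_1-\mu_2$, the loss of $S'$ is at most*

$$2L\big(S,(\tfrac12,\ \tfrac12-\tfrac12\delta)\big)+2L\big(S,(\tfrac12+\tfrac12\delta,\ \tfrac12)\big).$$

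PROOF: From the $r$th pair $(X_r,Y_r)$ draw a zero-one variable $W_r$ with conditional mean $\frac12(1+X_r-Y_r)$. We run two copies of $S$. The first receives artificial fair coins for experiment 1 and the sequence $1-W_r$ for experiment 2. The second receives the sequence $W_r$ for experiment 1 and artificial fair coins for experiment 2.

Let $a$ be the number of steps which the first copy gives to experiment 2. Let $b$ be the number which the second copy gives to experiment 1. After $r$ pairs we know whether $a\le r$ and whether $b\le r$. The strategy $S'$ stops after $\min(a,b)$ pairs, if steps remain. It commits to experiment 1 if $a\le b$, and to experiment 2 otherwise.

Then $N_2'\le\max(a,n-b)$ and $N_1'\le\max(b,n-a)$. If $\delta>0$, the loss is at most $\delta\,Ea+\delta\,E(n-b)$. This is the stated bound, since each copy faces a difference of $\frac12\delta$. The case $\delta<0$ is symmetric.
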